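\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,thmtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\declaretheorem[style=remark,qed=$\Diamond$,sibling=theorem]{remark}

\newcommand{\setto}{\rightrightarrows}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Boundedness of Algorithms Based on Unions of Averaged Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

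\begin{abstract}
We study algorithms which apply, at each step, one of finitely many averaged nonexpansive operators that need not have a common fixed point. Our main result identifies the largest class of averaged operators, containing the relaxed projectors onto hyperplanes, for which all such iterations are bounded. Membership is decided one operator at a time: its composition with the projector onto any affine subspace must have a fixed point, and this point can be kept bounded under bounded translations of the subspace. The class contains all piecewise affine averaged operators with a fixed point and all projectors onto sets defined by convex polynomials, and it is closed under composition. This extends theorems of Meshulam (1996) and Bauschke~\&~Tung on projectors onto affine subspaces and polyhedra, and gives a global counterpart to the local convergence theorem of Tam (2018).
\end{abstract}

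\section{Preliminaries}
Let $X=\R^k$ with its usual inner product. We write $\B_R$ for the closed ball of radius $R$ about the origin, $d(\cdot,C)$ for the distance to a set $C$, and $P_C$ for the projector onto $C$. A \emph{flat} is a set $y+V$ with $y\in X$ and $V$ a linear subspace.

An operator $S:X\to X$ is \emph{averaged} if $S=(1-\alpha)\Id+\alpha N$ with $N$ nonexpansive and $\alpha\in(0,1)$. Equivalently, its \emph{displacement} $D:=\Id-S$ satisfies, for some $\beta>1/2$,
\begin{equation}\label{eq:coco}
 \ip{Dx-Dy}{x-y}\geq\beta\|Dx-Dy\|^2\quad\forall x,y\in X.
\end{equation}
We use the following standard facts; see \cite[Chapters~4 \& 5]{BauComb}.
\begin{enumerate}[label=(F\arabic*)]
 \item\label{F:comp} Compositions and convex combinations of averaged operators are averaged. If the operators have a common fixed point, then the fixed points of their composition are exactly their common fixed points.
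 \item\label{F:km} A bounded orbit $(S^nx)_{n\in\N}$ of an averaged operator converges to a point of $\Fix S$.
\end{enumerate}

\begin{definition}[Union averaged operators {\cite{Tam,DaoTam}}]
An operator $T:X\setto X$ is \emph{union averaged} if
$$T(x)=\{T_i(x):i\in\phi(x)\}\quad\forall x\in X,$$
where $I$ is finite, the \emph{branches} $\{T_i\}_{i\in I}$ are averaged, and the \emph{active selector} $\phi:X\setto I$ is outer semicontinuous with nonempty values.
\end{definition}

A \emph{trajectory} of $T$ is a sequence with $x_{n+1}=T_{i_n}(x_n)$ and $i_n\in\phi(x_n)$. We call $(i_n)_{n\in\N}$ its \emph{control}. Tam \cite[Theorem~2.2]{Tam} proved, for the larger class of union paracontracting operators, that trajectories converge when started near a \emph{strong fixed point}, that is, a point with $T(x^*)=\{x^*\}$. The global version \cite[Corollary~2.6]{Tam} requires a point fixed by every branch. Both results rest on the convergence theorem of Elsner, Koltracht \& Neumann \cite{Elsner} for operators with a common fixed point.

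In nonconvex applications the branches seldom have a common fixed point. It is then unclear whether trajectories even remain bounded, and boundedness is usually assumed, as in \cite[Theorem~2]{BauNoll} and \cite{ABS}. The model for an unconditional statement is the following theorem. It was proved for hyperplanes in \cite{ADW}, for flats in \cite{Meshulam}, and for relaxed projections onto polyhedra in \cite{BauTung}.

\begin{theorem}[Projections onto polyhedra {\cite{ADW,Meshulam,BauTung}}]\label{th:meshulam}
Let $\{C_i\}_{i\in I}$ be finitely many nonempty polyhedra and let $\lambda\in(0,2)$. Then every sequence of the form $x_{n+1}=x_n+\lambda_n(P_{C_{i_n}}x_n-x_n)$, with $i_n\in I$ and $\lambda_n\in[0,\lambda]$, is bounded.
\end{theorem}

This fails for general convex sets, as is seen by projecting alternately onto a set and one of its asymptotes. We determine which operators can take the place of the polyhedral projectors. The answer is given by the following property.

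\begin{definition}[Flat-solvable operators]\label{def:flat}
An averaged operator $S:X\to X$ is \emph{flat-solvable} if, for every linear subspace $V$ and every $R>0$, there exists $R'>0$ such that
$$\Fix(P_{y+V}\circ S)\cap\B_{R'}\neq\emptyset\quad\forall y\in\B_R.$$
\end{definition}

In terms of the displacement, we have
\begin{equation}\label{eq:vi}
 x\in\Fix(P_{y+V}\circ S)\iff x\in y+V\text{ and }Dx\in V^\perp.
\end{equation}
Thus flat-solvability is unaffected by multiplying $D$ by a positive constant, and the choice $V=X$ shows that it implies $\Fix S\neq\emptyset$.

Our estimates are uniform over relaxations, averages and bounded translations of the operators. For $e\in X$, denote $S^e(x):=S(x-e)+e$. For a collection $\mathcal{T}$ of averaged operators and $R\geq0$, denote
$$\mathcal{H}_R(\mathcal{T}):=\conv\bigl(\{\Id\}\cup\{S^e:S\in\mathcal{T},\ e\in\B_R\}\bigr).$$
Every member of $\mathcal{H}_R(\mathcal{T})$ is nonexpansive. A set $W$ is \emph{invariant} under a collection of operators if each of them maps $W$ into itself.

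\section{The Main Result: Global boundedness}
We first describe the behaviour of an averaged operator far out in a direction $\theta$. If some value of its displacement has a positive component along $\theta$, then the operator pulls distant points towards all points of a given ball at once. Otherwise, a flat-solvable operator eventually acts only on $\theta^\perp$. These two alternatives are the subject of the next two propositions.

\begin{proposition}[Inward directions]\label{prop:inward}
Let $S=\Id-D$ be averaged with $\Fix S\neq\emptyset$, let $u\in X$ and let $\rho>0$. Then there exists $r\in\R$ such that
$$\|Sx-c\|\leq\|x-c\|\quad\text{whenever }c\in\B_\rho\text{ and }\ip{Du}{x}\geq r.$$
\end{proposition}
\begin{proof}
Denote $g:=Dx$. We must show that $2\ip{g}{x-c}\geq\|g\|^2$. Fix $x^*\in\Fix S$ and set $G:=2(\|x^*\|+\rho)/(2\beta-1)$. If $\|g\|\geq G$, then \eqref{eq:coco} applied to $x$ and $x^*$ gives
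$$2\ip{g}{x-c}\geq2\beta\|g\|^2-2\|g\|(\|x^*\|+\rho)\geq\|g\|^2.$$
If $\|g\|<G$, then \eqref{eq:coco} applied to $x$ and $u$ gives
$$\ip{g}{x-c}\geq\ip{Du}{x-u}+\ip{g}{u-c}\geq r-\ip{Du}{u}-G(\|u\|+\rho).$$
For $r$ sufficiently large, the right-hand side is at least $G^2/2$.
\end{proof}

\begin{proposition}[Neutral directions]\label{prop:neutral}
Let $S=\Id-D$ be flat-solvable, and let $\theta$ be a unit vector such that $\ip{\theta}{Du}\leq0$ for all $u\in X$. Then there is a flat-solvable operator $S_\theta:\theta^\perp\to\theta^\perp$ with the following property. For every $R>0$, there exists $R'>0$ such that
\begin{equation}\label{eq:lift}
 S(y+t\theta)=S_\theta(y)+t\theta\quad\forall y\in\theta^\perp\cap\B_R,\ \forall t\geq R'.
\end{equation}
\end{proposition}
\begin{proof}
Let $y\in\theta^\perp$ and suppose that $\ip{\theta}{D(y+t_0\theta)}=0$. For $t\geq t_0$, inequality \eqref{eq:coco} gives
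$$\beta\|D(y+t\theta)-D(y+t_0\theta)\|^2\leq(t-t_0)\ip{\theta}{D(y+t\theta)}\leq0,$$
and therefore
\begin{equation}\label{eq:constant}
 D(y+t\theta)=D(y+t_0\theta)\in\theta^\perp\quad\forall t\geq t_0.
\end{equation}
By Definition~\ref{def:flat} with $V=\R\theta$, such a $t_0$ exists for every $y$, and it can be chosen with $|t_0|\leq R'$ when $y\in\B_R$. Let $D_\theta y$ be the eventual value of $D(y+t\theta)$ and set $S_\theta:=\Id-D_\theta$. Then \eqref{eq:lift} holds. Applying \eqref{eq:coco} to $y+t\theta$ and $y'+t\theta$ for large $t$ shows that $S_\theta$ is averaged.

Now let $V\subseteq\theta^\perp$ be a subspace and let $y\in\theta^\perp\cap\B_R$. Since $S$ is flat-solvable, there is a point $x\in y+V+\R\theta$ with $Dx\perp V+\R\theta$, whose norm is bounded in terms of $V$ and $R$. Write $x=y'+t_0\theta$ with $y'\in y+V$. By \eqref{eq:constant}, we have $D_\theta y'=Dx\in V^\perp$. Since $\|y'\|\leq\|x\|$, the operator $S_\theta$ is flat-solvable.
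\end{proof}

We can now prove the main result. A control is called \emph{disjunctive} if it contains every finite word over the index set as a block of consecutive terms. Independent, identically distributed indices, each having positive probability, form a disjunctive control almost surely.

\begin{theorem}[Characterisation of global boundedness]\label{th:main}
Let $\mathcal{T}=\{T_i\}_{i\in I}$ be a finite collection of averaged operators on $X$.
\begin{enumerate}[label=(\roman*)]
 \item\label{it:bounded} Suppose every $T_i$ is flat-solvable, and let $R\geq0$. Then there is a nonempty compact set $W$ which is invariant under $\mathcal{H}_R(\mathcal{T})$. Moreover, there exists $\kappa>0$ such that every sequence with $x_{n+1}=S_n(x_n)$ and $S_n\in\mathcal{H}_R(\mathcal{T})$ satisfies
 \begin{equation}\label{eq:bound}
  \|x_n\|\leq\|x_0\|+\kappa\quad\forall n\in\N.
 \end{equation}
 \item\label{it:unbounded} Suppose some $T_i$ is not flat-solvable. Then there are at most $2k$ hyperplanes $H$ such that, after the operators $\frac12(\Id+P_H)$ are adjoined to $\mathcal{T}$, every disjunctive control generates an unbounded sequence from every initial point.
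\end{enumerate}
\end{theorem}
\begin{proof}
\ref{it:bounded}:~We construct $W$ by induction on the dimension, with $R$ fixed and $I$ allowed to be empty. In dimension zero, take $W=\{0\}$. Suppose that $k\geq1$ and that the claim holds in dimension $k-1$. Denote $D_i:=\Id-T_i$.

\emph{Step 1: An invariant set for each direction.} For a unit vector $\theta$, define
$$I_\theta:=\{i\in I:\ip{\theta}{D_iu}\leq0\text{ for all }u\in X\},\qquad\mathcal{T}_\theta:=\{T_i\}_{i\in I_\theta}.$$
For $i\in I_\theta$, let $T_{i,\theta}$ be the operator on $\theta^\perp$ given by Proposition~\ref{prop:neutral}. By the inductive hypothesis, there is a nonempty compact set $W_\theta\subseteq\theta^\perp$ which is invariant under $\mathcal{H}_R(\{T_{i,\theta}\}_{i\in I_\theta})$. Let $\pi$ be the projector onto $\theta^\perp$. By \eqref{eq:lift}, there exists $t_\theta>0$ such that
$$T_i^e(y+t\theta)=T_{i,\theta}^{\pi e}(y)+t\theta\quad\forall i\in I_\theta,\ \forall e\in\B_R,\ \forall y\in W_\theta,\ \forall t\geq t_\theta.$$
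Taking convex combinations, we deduce that
\begin{equation}\label{eq:cap invariant}
 W_\theta+t\theta\text{ is invariant under }\mathcal{H}_R(\mathcal{T}_\theta)\text{ for all }t\geq t_\theta.
\end{equation}
For each $i\notin I_\theta$, choose $u_{i,\theta}$ with $\ip{\theta}{D_iu_{i,\theta}}>0$. Since $I$ is finite, there are $a_\theta\in(0,1)$ and $\delta_\theta>0$ such that
\begin{equation}\label{eq:cap inward}
 \ip{\xi}{D_iu_{i,\theta}}\geq\delta_\theta\quad\forall i\notin I_\theta,\ \forall\xi\in U_\theta:=\{\xi:\|\xi\|=1,\ \ip{\xi}{\theta}>a_\theta\}.
\end{equation}

\emph{Step 2: Placing finitely many of these sets.} The relatively open sets $U_\theta$ cover the unit sphere. Choose a finite subcover $U_{\theta_1},\dots,U_{\theta_N}$ and set $v_j:=\theta_j/a_{\theta_j}$. A unit vector $\xi$ belongs to $U_{\theta_j}$ if and only if $\ip{\xi}{v_j}>1$. By compactness, there is therefore an $\eta>0$ such that $\max_j\ip{\xi}{v_j}\geq1+\eta$ for every unit vector $\xi$. Choose $\sigma$ with $W_{\theta_j}\subseteq\B_\sigma$ for all $j$, and then $t\geq\max_jt_{\theta_j}$ with $t\eta>2\sigma+1$. Define
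$$K_j:=W_{\theta_j}+tv_j,\qquad K:=K_1\cup\dots\cup K_N,$$
and choose $\rho>0$ with $K\subseteq\B_\rho$. By \eqref{eq:cap invariant}, the set $K_j$ is invariant under $\mathcal{H}_R(\mathcal{T}_{\theta_j})$.

Let $\|x\|\geq\rho^2/2$ and $\xi:=x/\|x\|$. Let $c$ be a nearest point to $x$ in $K$, say $c\in K_j$. We claim that $\xi\in U_{\theta_j}$. Indeed, every $c'\in K$ satisfies $2\ip{x}{c'-c}\leq\|c'\|^2-\|c\|^2\leq\rho^2$, and hence $\ip{\xi}{c}\geq\ip{\xi}{c'}-1$. Taking $c'\in K_l$, where $\ip{\xi}{v_l}\geq1+\eta$, gives
$$t\ip{\xi}{v_j}\geq\ip{\xi}{c}-\sigma\geq t(1+\eta)-2\sigma-1>t,$$
which proves the claim.

\emph{Step 3: Far away, the distance to $K$ does not increase.} Keep $x$, $c$ and $j$ as in Step~2. For $i\notin I_{\theta_j}$ and $e\in\B_R$, inequality \eqref{eq:cap inward} gives
$$\ip{D_iu_{i,\theta_j}}{x-e}\geq\delta_{\theta_j}\|x\|-R\|D_iu_{i,\theta_j}\|.$$
We apply Proposition~\ref{prop:inward} to the points $x-e$ and $c-e\in\B_{\rho+R}$. As there are only finitely many pairs $(i,j)$, we obtain a single constant $r\geq\rho^2/2$ such that $\|x\|\geq r$ implies
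\begin{equation}\label{eq:pull}
 \|T_i^ex-c\|\leq\|x-c\|\quad\forall i\notin I_{\theta_j},\ \forall e\in\B_R.
\end{equation}
Suppose $\|x\|\geq r$ and let $S\in\mathcal{H}_R(\mathcal{T})$. Write $S=\sum_lw_lS_l$ as a convex combination in which each $S_l$ is either $\Id$ or a translate $T_i^e$. Set $\widetilde S_l:=\Id$ if $S_l=T_i^e$ with $i\notin I_{\theta_j}$, and $\widetilde S_l:=S_l$ otherwise. Then $\|S_lx-\widetilde S_lc\|\leq\|x-c\|$, by \eqref{eq:pull} in the first case and by nonexpansiveness in the second. The operator $\widetilde S:=\sum_lw_l\widetilde S_l$ belongs to $\mathcal{H}_R(\mathcal{T}_{\theta_j})$, so $\widetilde Sc\in K_j$. Consequently,
\begin{equation}\label{eq:far}
 d(Sx,K)\leq\|Sx-\widetilde Sc\|\leq\|x-c\|=d(x,K)\quad\text{whenever }\|x\|\geq r.
\end{equation}

\emph{Step 4: Conclusion.} The constant $\tau:=\sup\{d(Sx,K):x\in\B_r,\ S\in\mathcal{H}_R(\mathcal{T})\}$ is finite. By its definition and \eqref{eq:far}, the nonempty compact set $W:=\{x:d(x,K)\leq\tau\}$ is invariant under $\mathcal{H}_R(\mathcal{T})$. This completes the induction.

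Finally, a nonexpansive operator which maps $W$ into itself does not increase the distance to $W$. If $W\subseteq\B_\omega$, it follows that $\|x_n\|\leq d(x_0,W)+\omega\leq\|x_0\|+2\omega$, which is \eqref{eq:bound}.

\ref{it:unbounded}:~Let $S\in\mathcal{T}$ fail Definition~\ref{def:flat} for the subspace $V$ and the radius $R$. For each $j\geq1$, there is then a point $y_j\in V^\perp\cap\B_R$ such that $F_j:=P_{y_j+V}\circ S$ has no fixed point in $\B_j$. Let $e_1,\dots,e_p$ be an orthonormal basis of $V^\perp$, and consider the hyperplanes $\{x:\ip{e_l}{x}=\pm R\}$. The associated operators $\frac12(\Id+P_H)$ change only the coordinate $s=\ip{e_l}{x}$, which they send to $(s\pm R)/2$. Compositions of $m$ of them, for a fixed $l$, act by
$$s\mapsto2^{-m}s+R\sum_{i=1}^m\pm2^{-i}$$
with arbitrary signs. The constant terms approximate every number in $[-R,R]$ to within $2^{-m}R$. Hence $P_{y_j+V}$ is a pointwise limit of compositions of the adjoined operators. Since all operators involved are nonexpansive, every power of $F_j$ is a pointwise limit of compositions of operators from the enlarged collection.

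By \ref{F:comp} and \ref{F:km}, the orbit of $0$ under $F_j$ must leave $\B_j$. There is therefore a composition $G_j$ of operators from the enlarged collection with $\|G_j(0)\|>j$, and so $\|G_j(x)\|>j-\|x\|$ for all $x\in X$. If the control is disjunctive, then for every $j$ there are indices $n<n'$ with $x_{n'}=G_j(x_n)$. Thus $\|x_n\|+\|x_{n'}\|>j$, and the sequence is unbounded.
\end{proof}

\begin{remark}[The largest class]\label{re:largest}
The operators $\frac12(\Id+P_H)$ are flat-solvable, by Proposition~\ref{prop:basic} below. Consider a class of averaged operators which contains them, and in which every finite subcollection generates only bounded sequences. Theorem~\ref{th:main} says that there is a largest such class, namely the flat-solvable operators. In particular, operators which are separately compatible with relaxed hyperplane projectors are automatically compatible with one another.

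The theorem does not claim that a given collection generates unbounded sequences before the test operators are adjoined. This would be false for a collection with a common fixed point. The constant $\kappa$ comes from a compactness argument and is not explicit.
\end{remark}

\begin{remark}[Earlier boundedness theorems]
Relaxed projectors onto polyhedra are piecewise affine, so Theorem~\ref{th:meshulam} follows from Theorem~\ref{th:main} and Proposition~\ref{prop:basic}. The same is true of the perceptron cycling theorem of Block \& Levin \cite{BlockLevin} (see also \cite{AmaldiHauser}), in which $x$ may be replaced by $x+v$, for $v$ in a finite set, whenever $\ip{v}{x}\leq b$. Indeed, $x+v$ then lies between $x$ and its projection onto the half-space $\{u:\ip{v}{u}\geq b+\|v\|^2\}$. The idea of combining induction on the dimension with compactness of the sphere comes from proofs of that theorem.

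Extensions of Theorem~\ref{th:meshulam} to infinite dimensions, and to perturbed and string-averaged relaxed projections, are studied in \cite{BauTung2,ReemCensor}. We do not address infinite dimensions here.
\end{remark}

\begin{remark}[Paracontracting operators do not suffice]
Define $S:\R\to\R$ by $S(x):=0$ for $|x|\leq1$ and $S(x):=\operatorname{sign}(x)-x$ otherwise. This operator is nonexpansive, paracontracting and piecewise affine, and it satisfies the fixed point condition in Definition~\ref{def:flat}. So does its translate $\widehat S(x):=S(x-3)+3$. However, $\widehat S(S(x))=x+4$ for all $x\geq1$. Averagedness therefore cannot be weakened to the hypothesis used for the local theory in \cite{Tam}.
\end{remark}

For union averaged operators, we obtain a convergence criterion which involves neither a strong fixed point nor a restriction on the initial point. Once boundedness is known, the argument is that of \cite[Theorem~2]{BauNoll}.

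\begin{corollary}[Global convergence]\label{cor:global}
Let $T$ be union averaged with flat-solvable branches. Then there exists $\kappa>0$ such that every trajectory satisfies \eqref{eq:bound}. A trajectory converges if and only if $x_{n+1}-x_n\to0$, in which case its limit $\overline{x}$ satisfies $\overline{x}\in T(\overline{x})$.
\end{corollary}
\begin{proof}
The bound follows from Theorem~\ref{th:main}, and the condition $x_{n+1}-x_n\to0$ is clearly necessary. Suppose that it holds, and let $\overline{x}$ be a cluster point. By continuity, there is an $\epsilon>0$ such that $\|x-T_ix\|\geq\epsilon$ whenever $\|x-\overline{x}\|\leq\epsilon$ and $T_i\overline{x}\neq\overline{x}$. Choose $n_0$ such that $\|x_{n_0}-\overline{x}\|\leq\epsilon$ and $\|x_{n+1}-x_n\|<\epsilon$ for all $n\geq n_0$. By induction on $n\geq n_0$, the branch $T_{i_n}$ fixes $\overline{x}$ and $\|x_{n+1}-\overline{x}\|\leq\|x_n-\overline{x}\|\leq\epsilon$. Since $\overline{x}$ is a cluster point, we have $x_n\to\overline{x}$. An index which is used infinitely often belongs to $\phi(\overline{x})$ by outer semicontinuity, and its branch fixes $\overline{x}$.
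\end{proof}

\section{A Calculus: Recognising flat-solvable operators}
We now show that Definition~\ref{def:flat} is satisfied well beyond the setting of Theorem~\ref{th:meshulam}. An operator is \emph{piecewise affine} if its graph is a finite union of polyhedra.

\begin{proposition}[Two basic classes]\label{prop:basic}
Let $S=\Id-D$ be averaged with $\Fix S\neq\emptyset$. If $S$ is piecewise affine, or if $\Fix S$ is bounded, then $S$ is flat-solvable.
\end{proposition}
\begin{proof}
Fix $x^*\in\Fix S$ and a subspace $V$.

Suppose first that $S$ is piecewise affine. Given $y\in X$, denote $y':=P_{y+V}x^*$. For $\eta>0$, the strongly monotone Lipschitz equation $P_VDx+\eta(x-y')=0$ has a solution $x_\eta\in y+V$. By \eqref{eq:coco},
$$\beta\|Dx_\eta\|^2\leq\ip{Dx_\eta}{x_\eta-x^*}=-\eta\|x_\eta-y'\|^2+\ip{Dx_\eta}{y'-x^*}.$$
Hence $\eta\|x_\eta-y'\|^2\leq\|y'-x^*\|^2/(4\beta)$, and so $P_VDx_\eta=-\eta(x_\eta-y')\to0$ as $\eta\to0$. (For approximate fixed points of compositions, compare \cite{BauMoursi}.) The image of $y+V$ under $P_VD$ is a finite union of polyhedra. It is therefore closed and contains $0$.

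We have shown that $Z:=\{x:Dx\in V^\perp\}$ meets every translate of $V$. The set $Z$ is also a finite union of polyhedra. By Hoffman's error bound \cite{Hoffman}, there is a constant $C$ such that, whenever one of these polyhedra meets $y+V$, it does so at a point of norm at most $C(1+\|y\|)$. The claim follows from \eqref{eq:vi}.

Suppose instead that $\Fix S$ is bounded. For every unit vector $\theta$, there is a point $u$ with $\ip{\theta}{Du}>0$. Otherwise, \eqref{eq:coco} would give $D(x^*+t\theta)=0$ for all $t\geq0$. By compactness, there are $u_1,\dots,u_N$ and $\delta>0$ with $\max_j\ip{Du_j}{x}\geq\delta\|x\|$ for all $x$. Given $R>0$, Proposition~\ref{prop:inward} now yields $r$ such that $\|Sx-y\|\leq\|x-y\|$ whenever $y\in\B_R$ and $\|x\|\geq r$. Set $\tau:=R+\max_{x\in\B_r}\|Sx\|$. Then $P_{y+V}\circ S$ maps $y+\B_\tau$ into itself, and so has a fixed point in $\B_{R+\tau}$.
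\end{proof}

It is not evident from the definition that flat-solvability is preserved by composition. We deduce this from the main result.

\begin{proposition}[Closure properties]\label{prop:closure}
The following assertions hold.
\begin{enumerate}[label=(\roman*)]
 \item\label{it:comp} Compositions and convex combinations of flat-solvable operators are flat-solvable.
 \item\label{it:linear} Let $\Id-D$ be flat-solvable on $\R^m$, let $M:X\to\R^m$ be linear and let $\mu>0$. If $\Id-\mu M^\top DM$ is averaged, then it is flat-solvable.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{it:comp}:~Let $S$ be a composition or a convex combination of flat-solvable operators $S_1,\dots,S_N$, and fix $V$ and $R$. The projector $P_V$ is flat-solvable by Proposition~\ref{prop:basic}. Theorem~\ref{th:main} gives a nonempty compact set $W$ which is invariant under $\mathcal{H}_R(\{S_1,\dots,S_N,P_V\})$. For $y\in\B_R$, we have $P_{y+V}=(P_V)^y$, so $P_{y+V}\circ S$ maps $W$ into itself. By \ref{F:comp} and \ref{F:km}, it has a fixed point in $W$.

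\ref{it:linear}:~For $y\in\B_R$, choose $u\in My+M(V)$ with $Du\perp M(V)$ and with norm bounded independently of $y$. Let $v$ be the least-norm element of $V$ with $Mv=u-My$. Then $x:=y+v$ is bounded independently of $y$ and satisfies $M^\top DMx\in V^\perp$.
\end{proof}

For projectors, flat-solvability has a geometric description. We say that a nonempty closed convex set $C$ has \emph{bounded lifts} if, for every subspace $V$ and every $R>0$, there exists $R'>0$ such that
$$y\in\B_R\text{ and }(y+V)\cap C\neq\emptyset\quad\implies\quad(y+V)\cap C\cap\B_{R'}\neq\emptyset.$$
A \emph{convex polynomial set} is a nonempty set of the form $\{x:p_1(x)\leq0,\dots,p_m(x)\leq0\}$, where each $p_j$ is a convex polynomial.

\begin{proposition}[Projectors and proximity operators]\label{prop:sets}
Let $C$ be a nonempty closed convex set, and let $g$ be a proper, lower semicontinuous, convex function which is bounded below.
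\begin{enumerate}[label=(\roman*)]
 \item\label{it:prox} If $\epi g$ has bounded lifts, then $\prox_g$ is flat-solvable.
 \item\label{it:proj} $P_C$ is flat-solvable if and only if $C$ has bounded lifts.
 \item\label{it:poly} A nonempty finite intersection of sets with bounded lifts has bounded lifts. Every convex polynomial set has bounded lifts.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{it:prox}:~Fix $V$, $R$ and a point $u_0$ with $g(u_0)<\infty$. For $y\in\B_R$, denote $\Phi(u):=g(u)+\frac12d(u,y+V)^2$. On the set $\{u:\Phi(u)\leq\Phi(u_0)\}$, both $|g(u)|$ and $d(u,V)$ are bounded independently of $y$. Apply the definition of bounded lifts to the flats $(u,g(u))+V\times\{0\}$. This gives $R'$, independent of $y$, such that each such $u$ can be replaced by a point $u'\in(u+V)\cap\B_{R'}$ with $g(u')\leq g(u)$, and hence with $\Phi(u')\leq\Phi(u)$. Therefore $\Phi$ has a minimiser $\overline{u}\in\B_{R'}$. Set $x:=P_{y+V}\overline{u}\in\B_{R+R'}$. Optimality of $\overline{u}$ means that $x-\overline{u}\in\partial g(\overline{u})$, that is, $\overline{u}=\prox_g(x)$. Thus $x\in\Fix(P_{y+V}\circ\prox_g)$.

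\ref{it:proj}:~The preceding argument uses only subspaces of the form $V\times\{0\}$. It therefore applies to the indicator function of any set with bounded lifts. Conversely, if $y+V$ meets $C$, then $\Fix(P_{y+V}\circ P_C)=(y+V)\cap C$ by \ref{F:comp}.

\ref{it:poly}:~Suppose $C_1,\dots,C_m$ have bounded lifts. By \ref{it:proj} and Proposition~\ref{prop:closure}, the operator $S:=P_{C_1}\circ\dots\circ P_{C_m}$ is flat-solvable. If $y+V$ meets $\bigcap_jC_j$, then $\Fix(P_{y+V}\circ S)=(y+V)\cap\bigcap_jC_j$ by \ref{F:comp}. This proves the first claim.

For the second, it remains to treat $C=\{x:p(x)\leq0\}$ for a single convex polynomial $p$. We use a well-known property of its recession directions; see \cite{BelousovKlatte}. Let $V_0$ be the intersection of $V$ with the recession cone of $C$. For $v\in V_0$ and $x\in X$, the convex polynomial $t\mapsto p(x+tv)$ is nonincreasing, and hence affine. Its slope $s(v)\leq0$ is the value at $v$ of the recession function of $p$, which does not depend on $x$ \cite[Theorems~8.5--8.7]{Rock}.

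If $s(v)<0$ for some $v\in V_0$, then $y+tv\in C$ for $t=\max\{p(y),0\}/|s(v)|$, and this point is bounded for $y\in\B_R$. Otherwise, $V_0$ is a subspace and $C+V_0=C$. In this case, denote $V_1:=V\cap V_0^\perp$. If $y+V$ meets $C$, then so does $y+V_1$. The closed convex set $C\cap(\B_R+V_1)$ has no nonzero recession direction, and so is bounded.
\end{proof}

\begin{remark}[The uniform bound is needed]
Together, Theorem~\ref{th:main} and Proposition~\ref{prop:sets} show that Theorem~\ref{th:meshulam} remains true for sets with bounded lifts, and for no larger class of closed convex sets containing the hyperplanes. One might expect it to be enough that the sets have no flat asymptote in the sense of Klee \cite{Klee}, that is, that $C+V$ is closed for every subspace $V$. To see that it is not, consider the closed convex set
$$C:=\{(u,v,t):u^2\leq v\leq1,\ t\geq0,\ u^4\leq tv^3\}.$$
Its recession cone is the nonnegative $t$-axis and its projection along this axis is compact, so $C+V$ is always closed. However, for $u\in(0,1]$, the vertical line through $(u,u^2,0)$ meets $C$ only where $t\geq u^{-2}$. Thus $C$ does not have bounded lifts.
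\end{remark}

\begin{remark}[Incremental and stochastic gradient methods]\label{re:sgd}
Let $f$ be convex with an $L$-Lipschitz gradient and let $\gamma\in(0,2/L)$. By \eqref{eq:vi}, the averaged operator $\Id-\gamma\nabla f$ is flat-solvable exactly when the following holds.
\begin{enumerate}[label=(A)]
 \item\label{A} For every subspace $V$ and every $R>0$, there exists $R'>0$ such that, for each $y\in\B_R$, the restriction of $f$ to $y+V$ has a minimiser in $\B_{R'}$.
\end{enumerate}
By Propositions~\ref{prop:basic} and \ref{prop:closure}, this is true of any finite sum $f(x)=\sum_jh_j(M_jx)$ in which each $M_j$ is linear and each $h_j$ is convex, has a Lipschitz gradient, attains its minimum, and either is coercive or has a piecewise affine gradient. Examples are the least squares, Huber and squared hinge losses with arbitrary data.

Suppose $f_1,\dots,f_m$ satisfy \ref{A} and have gradients with Lipschitz constants $L_1,\dots,L_m$, and let $\epsilon\in(0,2)$. By Theorem~\ref{th:main}, every sequence
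$$x_{n+1}=x_n-\sum_{i=1}^m\gamma_{n,i}\nabla f_i(x_n),\qquad\gamma_{n,i}\geq0,\quad\sum_{i=1}^m\gamma_{n,i}L_i\leq2-\epsilon,$$
satisfies \eqref{eq:bound}, however the batches and step sizes are chosen. Conversely, $\frac12(\Id+P_H)$ is a gradient step for a least squares term. So if one loss violates \ref{A}, adding finitely many least squares terms makes the constant-step stochastic gradient method unbounded almost surely.
\end{remark}

The translations allowed in Theorem~\ref{th:main} also strengthen the local theory. In the next result, the perturbations need not tend to zero and the fixed point need not be isolated.

\begin{corollary}[Stability of strong fixed points]
Let $T$ be union averaged with piecewise affine branches, and suppose $T(x^*)=\{x^*\}$. Then there exist $r,\kappa>0$ with the following property. If $\epsilon>0$ and $\|x_0-x^*\|+(\kappa+1)\epsilon\leq r$, then every sequence with $x_{n+1}\in T(x_n-e_n)+e_n$ and $\|e_n\|\leq\epsilon$ satisfies
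$$\|x_n-x^*\|\leq\|x_0-x^*\|+\kappa\epsilon\quad\forall n\in\N.$$
\end{corollary}
\begin{proof}
Choose $r>0$ such that, for all $h\in\B_r$, we have $\phi(x^*+h)\subseteq\phi(x^*)$ (see \cite[Proposition~2.1]{Tam}) and $T_i(x^*+h)=x^*+T_i'(h)$ for all $i\in\phi(x^*)$. Here $T_i'$ is the directional derivative of $T_i$ at $x^*$. It is averaged, piecewise affine and positively homogeneous, and it fixes $0$. Let $\kappa$ be given by Theorem~\ref{th:main} for $\mathcal{T}':=\{T_i'\}_{i\in\phi(x^*)}$ and $R=1$.

As long as $\|x_n-e_n-x^*\|\leq r$, homogeneity shows that the points $(x_n-x^*)/\epsilon$ are generated by operators in $\mathcal{H}_1(\mathcal{T}')$. The claimed bound then follows from \eqref{eq:bound}. This bound in turn keeps $\|x_n-e_n-x^*\|\leq r$, so the result follows by induction.
\end{proof}

\section{An Application: Sparsity constrained minimisation}
We return to the problem treated locally in \cite[\S3]{Tam}, namely
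\begin{equation}\label{eq:sparse}
 \min_{x\in\mathcal{A}}f(x)\quad\text{where}\quad\mathcal{A}:=\{x\in X:\|x\|_0\leq s\}.
\end{equation}
Here $f$ is convex with an $L$-Lipschitz gradient, and $\|x\|_0$ is the number of nonzero entries of $x$. The set $\mathcal{A}$ is the union of the finitely many coordinate subspaces $A_J$ with $|J|=s$. The \emph{forward-backward} and \emph{Douglas--Rachford} algorithms for \eqref{eq:sparse} are, respectively,
\begin{align}
 x_{n+1}&\in P_{\mathcal{A}}\bigl(x_n-\gamma\nabla f(x_n)\bigr),\label{eq:fb}\\
 z_{n+1}&\in z_n-\prox_{\gamma f}(z_n)+P_{\mathcal{A}}\bigl(2\prox_{\gamma f}(z_n)-z_n\bigr).\label{eq:dr}
\end{align}

\begin{corollary}[Global behaviour for sparsity constrained minimisation]\label{cor:sparse}
Suppose that $f$ satisfies \ref{A}. The following assertions hold.
\begin{enumerate}[label=(\roman*)]
 \item\label{it:s i} For each $\gamma\in(0,2/L)$, there exists $\kappa>0$ such that every sequence generated by \eqref{eq:fb} satisfies $\|x_n\|\leq\|x_0\|+\kappa$.
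 \item\label{it:s ii} If $\gamma\in(0,1/L)$, then every sequence generated by \eqref{eq:fb} converges to a local minimiser of \eqref{eq:sparse}.
 \item\label{it:s iii} If $\nabla f$ is piecewise affine, then for each $\gamma>0$ there exists $\kappa>0$ such that every sequence generated by \eqref{eq:dr} satisfies $\|z_n\|\leq\|z_0\|+\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{it:s i}:~Denote $Q:=\Id-\gamma\nabla f$. The operator in \eqref{eq:fb} is union averaged with branches $P_{A_J}\circ Q$; see the proof of \cite[Proposition~3.1]{Tam}. These branches are flat-solvable by Remark~\ref{re:sgd} and Propositions~\ref{prop:basic} and \ref{prop:closure}. Hence Corollary~\ref{cor:global} applies.

\ref{it:s ii}:~For $n\geq1$, we have $x_n\in\mathcal{A}$, and therefore $\|x_{n+1}-Qx_n\|\leq\|x_n-Qx_n\|$. Combining this with the descent lemma gives
$$f(x_{n+1})\leq f(x_n)-\frac12\Bigl(\frac1\gamma-L\Bigr)\|x_{n+1}-x_n\|^2.$$
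By \ref{A}, the function $f$ is bounded below, so $x_{n+1}-x_n\to0$. Corollary~\ref{cor:global} shows that $x_n\to\overline{x}\in P_{\mathcal{A}}(Q\overline{x})$. Whenever $\overline{x}\in A_J$, it follows that $\overline{x}=P_{A_J}(Q\overline{x})$, and so $\overline{x}$ minimises $f$ over $A_J$. The remaining subspaces lie at a positive distance from $\overline{x}$. Thus $\overline{x}$ is a local minimiser.

\ref{it:s iii}:~Each step of \eqref{eq:dr} applies one of the operators $T_J$ obtained by replacing $\mathcal{A}$ with $A_J$. These are Douglas--Rachford operators of convex problems, and hence averaged. They are piecewise affine because $\prox_{\gamma f}=(\Id+\gamma\nabla f)^{-1}$ is. By \ref{A}, the function $f$ has a minimiser $\hat{x}$ over $A_J$, and then $\hat{x}+\gamma\nabla f(\hat{x})\in\Fix T_J$. The claim follows from Proposition~\ref{prop:basic} and Theorem~\ref{th:main}.
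\end{proof}

\begin{remark}[Step sizes and other constraint sets]
The range of $\gamma$ in Corollary~\ref{cor:sparse}\ref{it:s ii} cannot be enlarged. Take $k=2$, $s=1$ and $f(x)=\frac12\|x-(1,1)\|^2$, so that $L=1$. For every $\gamma\in[1,2)$, the iteration \eqref{eq:fb} can alternate between $(\gamma,0)$ and $(0,\gamma)$.

The proofs of \ref{it:s i} and \ref{it:s ii} apply without change when $\mathcal{A}$ is any finite union of sets with bounded lifts, such as convex polynomial sets.
\end{remark}

\begin{remark}[Coercivity and descent]
Convergence theorems for \eqref{eq:fb} and \eqref{eq:dr} commonly take the step size small enough to produce a decreasing merit function. They then obtain boundedness from coercivity or a rank condition, or else assume it; see \cite{ABS,BeckEldar,LiPong}. Corollary~\ref{cor:sparse} allows $f$ to be constant along sparse directions and requires no Kurdyka--{\L}ojasiewicz property. Parts \ref{it:s i} and \ref{it:s iii} use no descent property of the objective at all.
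\end{remark}

\end{document}
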